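# How Good Is the Maximum Cut? Optimal Error Exponents for Balanced Mixtures with Small Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample contains $N$ individuals from each of two product distributions on $\{0,1\}^K$, whose frequencies differ by $\gamma$ in mean square. Zhou (2008) showed that, given enough features, the heaviest balanced cut in the graph of Hamming distances separates the two populations. We ask whether any rule does better. For every $N\ge2$ and $0<\gamma<1$, we compute the exact worst-case error exponent of the maximum cut and show that no rule based on the graph improves on it. The cut is also optimal among such rules on each instance in which the populations play symmetric roles. Rules that read the bits themselves have a strictly larger worst-case exponent if and only if $N\ge3$. Their largest relative advantage is $(\kappa+o(1))(2N)^{-2/3}$, for a constant $\kappa$ that we identify.

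## 1 Introduction

We consider the task of sorting a few individuals into two populations using many binary markers, such as SNPs. Zhou (2008) studied a simple rule: weight each pair of individuals by their Hamming distance, and return the heaviest balanced cut. It succeeds with high probability when $K=\Omega(\ln N/\gamma)$ and $KN=\Omega(\ln N\log\log N/\gamma^2)$.

This rule makes two choices. It reduces the data to a graph, and it reads the graph through a linear objective. We determine what each choice costs.

**Statistical Model:** An *instance* is a pair $\vec p,\vec q\in[0,1]^K$, and its *divergence* is $K^{-1}\sum_k(p_k-q_k)^2$. We draw $X_1,\dots,X_N$ with mean $\vec p$ and $Y_1,\dots,Y_N$ with mean $\vec q$, all bits being independent. Throughout, $N\ge2$, $n=2N$, $m=n-2$ and $0<\gamma<1$.

A *classifier* receives the $n$ vectors in random order, and errs unless it returns the true partition $\mathcal T$. A *graph classifier* sees only the weighted graph $G$ of Hamming distances. The maximum balanced cut, or *max-cut*, is a graph classifier. In the *flat instance*, $p_k=1-q_k=(1+\sqrt\gamma)/2$ for all $k$.

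Define
$$Z(s,\theta)=\frac{1-\theta^2}{2}+\frac{(1+\theta)^2}{4}(\cosh s-\theta\sinh s)^m+\frac{(1-\theta)^2}{4}(\cosh s+\theta\sinh s)^m,$$
$$E_N(\gamma)=-\ln\min_{s\ge0}Z(s,\sqrt\gamma).\tag{1}$$

**Theorem 1.** *For every $K$ and every instance of divergence at least $\gamma$, the max-cut errs with probability at most $4^Ne^{-KE_N(\gamma)}$. For fixed $N$ and $\gamma$, every graph classifier errs on the flat instance with probability at least $e^{-KE_N(\gamma)-o(K)}$.*

The optimality of the cut extends beyond the worst case. Call an instance *symmetric* if exchanging $\vec p$ and $\vec q$ gives the same instance, up to reordering the features and exchanging $0$ and $1$ in some of them.

**Theorem 2.** *Fix $N$ and a symmetric instance with $\vec p\ne\vec q$ and all frequencies in $(0,1)$. Repeat its list of frequencies $r$ times. There is $\zeta\in(0,1)$ such that the max-cut errs with probability at most $4^N\zeta^r$, while every graph classifier, even one that knows the frequencies, errs with probability at least $\zeta^{r+o(r)}$.*

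So the linear objective costs nothing in the exponent. To measure the cost of the graph, let $R_K$ be the minimax error of arbitrary classifiers over instances of divergence at least $\gamma$, and put
$$E_N^*(\gamma)=\limsup_{K\to\infty}\,-K^{-1}\ln R_K.$$
Our results hold equally with $\liminf$. Write $I(U)$ for the Fisher information of a real random variable $U$, and for $a>0$ let
$$\kappa(a)=\inf\Big\{\frac a2\operatorname{Var}(U^2)+\frac{I(U)-1}{a^2}\;:\;\mathbf EU^2=1\Big\}.\tag{2}$$

**Theorem 3.** *(a) For every $\gamma$, we have $E_2^*(\gamma)=E_2(\gamma)$, and $E^*_N(\gamma)>E_N(\gamma)$ for all $N\ge3$.*

*(b) The constant $\kappa=\sup_a\kappa(a)$ is positive and finite, and as $N\to\infty$,*
$$\sup_{0<\gamma<1}\frac{E_N^*(\gamma)}{E_N(\gamma)}=1+\frac{\kappa+o(1)}{n^{2/3}}.$$
*If $\gamma n^{2/3}\to a\in(0,\infty)$, the ratio is $1+(\kappa(a)+o(1))n^{-2/3}$. If $\gamma n^{2/3}$ tends to $0$ or $\infty$, it is $1+o(n^{-2/3})$.*

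In (2), $U$ represents the normalized frequency difference of a random feature. The first term vanishes when all features are equally informative, which is the worst case for the cut. The second vanishes when $U$ is Gaussian, which makes linear weighting of features optimal. The gap arises because no $U$ has both properties.

The exponent also gives a guarantee when the sample grows with $K$.

**Corollary 4.** *As $N\to\infty$, uniformly in $\gamma$,*
$$E_N(\gamma)\sim\frac{n\gamma}{1+n\gamma}\ln\frac1{1-\gamma}.$$
*For fixed $\delta>0$, if $KE_N(\gamma)\ge(2+\delta)\ln N$, the max-cut errs with probability at most $N^{-\delta+o(1)}$ on every instance of divergence at least $\gamma$.*

The corollary is a sufficient condition only. Our optimality statements take $K\to\infty$ first.

### 1.1 Related Work

Chaudhuri et al. (2007) analyzed a cut objective with two draws per feature, and Zhou (2008) reduced this to one draw by pairing individuals across populations. We use the same pairing. Blum et al. (2007) gave spectral algorithms, and Giraud and Verzelen (2019) and Zhou (2023) analyzed semidefinite relaxations. These guarantees hold up to constant or logarithmic factors.

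Sharp results are known as $n\to\infty$. For spherical Gaussians, Ndaoud (2022) and X. Chen and Yang (2021) found the exact recovery threshold. When $\gamma\to0$, Corollary 4 matches Ndaoud's threshold at squared signal-to-noise ratio $K\gamma$. In the Gaussian model, invariance under rigid motions justifies keeping only the distances. The cube has too few symmetries for that argument.

For discrete data, Dreveton et al. (2024) and Lyu and Gu (2025) obtain the misclassification exponent of an oracle that knows the distributions, under conditions that allow these to be estimated. J. Chen and Yang (2026) obtain sharp rates for mixtures quantized to one bit, and note that they lack a matching lower bound in the high-dimensional regime. Li et al. (2014) study error exponents for a fixed number of i.i.d. sequences, where each sequence reveals its own distribution. Here each feature has its own two parameters, which cannot be estimated consistently. To our knowledge, no exact exponent was known for this model at any fixed $N$.

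Several of our tools are borrowed. The second step of Lemma 7 is a case of Sidorenko's (1994) theorem that stars maximize homomorphism counts among trees. Lemma 8 locates the zeros of a partition function, in the spirit of Lee and Yang (1952). Combining pairwise tests follows Birgé (1983). The appearance of Fisher information in Section 6.3 parallels the second-order minimax theory of Levit (1980) and Bickel (1981).

## 2 Preliminaries and Definitions

Consider one feature with frequencies $(p,q)$, and put $\theta=p-q$. Let $d_j\in\{-1,0,1\}$ be the bit of $X_j$ minus the bit of $Y_j$. The $d_j$ are i.i.d., with
$$\mathbf Ed_j=\theta,\qquad \Pr[d_j\ne0]=\tfrac12\big(1+\theta^2-(p+q-1)^2\big).\tag{3}$$
The feature is *centered* if $p+q=1$. In that case $2d_j$ is a sum of two independent $\pm1$ variables, or *signs*, of mean $\theta$. The two *flat features* are the centered ones with $\theta=\pm\sqrt\gamma$.

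After relabeling, any balanced cut other than $\mathcal T$ arises by swapping $X_j$ with $Y_j$ for $j\le L$, where $1\le L\le N/2$. Let $\mathsf{diff}$ be the weight of $\mathcal T$ minus the weight of this cut. The Hamming distance equals $|x|+|y|-2\langle x,y\rangle$, so one feature contributes
$$\Delta_L=2(d_1+\dots+d_L)(d_{L+1}+\dots+d_N)$$
to $\mathsf{diff}$. Put $F_L(s;p,q)=\mathbf Ee^{-s\Delta_L}$.

For a centered feature, $\Delta_1=d_1S$, where $S=2(d_2+\dots+d_N)$ is a sum of $m$ signs. Conditioning on $d_1$, or on $S$, gives
$$F_1(s;p,q)=Z(s,\theta)=\mathbf E\,\Phi_\theta(sS/2),\qquad \Phi_\theta(w):=(\cosh w-\theta\sinh w)^2.\tag{4}$$

**Definition 5.** A positive function $F$ on $[0,1]^2$ *certifies* the exponent $\eta$ if, for some $\beta\ge0$,
$$-\ln F(p,q)\ge\eta+\beta\big((p-q)^2-\gamma\big)\quad\text{for all }p,q.$$

Suppose $F=\mathbf Ee^{-T}$ for a statistic $T$ of one feature. If $F$ certifies $\eta$, Markov's inequality gives $\Pr[\sum_kT_k\le0]\le e^{-K\eta}$ on every instance of divergence at least $\gamma$.

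We use three published results.

* **The van Trees inequality** (Gill and Levit, 1995). Let $\theta$ have an absolutely continuous density with compact support in $(-1,1)$. Given $\theta$, let $S$ be a sum of $m$ independent signs of mean $\theta$. Then $\mathbf E(\theta-\mathbf E[\theta|S])^2\ge\big(m\,\mathbf E(1-\theta^2)^{-1}+I(\theta)\big)^{-1}$.
* **Fisher information** (Huber, 1981, Chapter 4). We have $I(U)=\sup_{g\in C_c^\infty}\mathbf E[-2g'(U)-g(U)^2]$. This equals $\int f'^2/f$ if $U$ has an absolutely continuous density $f$, and is infinite otherwise.
* **The lopsided minimax theorem** (Aubin and Ekeland, 1984, Chapter 6). On a product of convex sets, let $H(x,y)$ be convex and lower semicontinuous in $x$, and concave in $y$. If some $H(\cdot,y_0)$ has compact sublevel sets, then $\min_x\sup_yH=\sup_y\inf_xH$.

The letter $C$ denotes absolute constants.

## 3 The Approach

We first identify the most likely failure of the max-cut, through three inequalities that lose nothing in the exponent. Section 4 shows that, at the same exponential cost, the graph becomes ambiguous to every classifier. Sections 5 and 6 compare the resulting exponent with what can be achieved from the bits.

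### 3.1 The Worst Feature and the Worst Cut

**Lemma 6.** *For fixed $\theta$, $F_L(s;p,q)$ is largest at the centered feature. For $L=1$ and $s>0$, this maximizer is unique.*

*Proof.* For any function $f$,
$$\mathbf Ef(d_j)=f(0)+\theta\,\frac{f(1)-f(-1)}2+\Pr[d_j\ne0]\,\frac{f(1)+f(-1)-2f(0)}2.$$
The function $e^{-s\Delta_L}$ is convex in each $d_j$ separately. By (3), replacing the $d_j$ one at a time by their centered versions cannot decrease its mean. For $L=1$, replace $d_1$ last. If $p+q\ne1$, that step is strict, since $S\neq0$ with positive probability. ∎

**Lemma 7.** *For every feature and every $s>0$,*
$$F_L\Big(\frac{(N-1)s}{L(N-L)};p,q\Big)\le F_1(s;p,q).$$
*The inequality is strict if $L\ge2$ and $p,q\in(0,1)$.*

*Proof.* Assume $L\ge2$, and consider the complete bipartite graph between $\{1,\dots,L\}$ and $\{L+1,\dots,N\}$. For an edge $ij$, let $T_{ij}$ be the tree formed by the $N-1$ edges that meet $i$ or $j$. Every edge lies in exactly $N-1$ of these $L(N-L)$ trees. Hence $\frac{N-1}{L(N-L)}\Delta_L$ is the average over the trees of $2\sum_{uv\in T_{ij}}d_ud_v$.

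Put $W(x,y)=e^{-2sxy}$ and $D(x)=\mathbf EW(x,d_1)$. By Jensen's inequality, the left side of the lemma is at most
$$\mathbf E\big[W(d_i,d_j)\,D(d_i)^{N-L-1}D(d_j)^{L-1}\big].$$
By the weighted AM–GM inequality and the symmetry of $W$, this is at most
$$\mathbf E\big[W(d_i,d_j)D(d_i)^{N-2}\big]=\mathbf ED(d_1)^{N-1}=F_1(s;p,q).$$
Jensen's inequality is strict on the event that $d_1=d_N=1$ and all other $d_j$ vanish. ∎

### 3.2 The Worst Allocation of Divergence

An instance may spread its divergence evenly or concentrate it on a few features. The next lemma shows that the even spread is worst for the cut.

**Lemma 8.** *For $s>0$, we have $Z(s,\theta)=P(\theta^2)$ for a polynomial $P$ of degree $N$ with only real roots. Hence $-\ln P$ is strictly convex on $[0,1]$.*

*Proof.* In $\theta$, the polynomial $Z$ is even, has degree $2N$ and a positive leading coefficient, and is positive on $[-1,1]$.

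For $\theta=iy$ with $y\ge0$,
$$Z=\tfrac12(1+y^2)\big(1+R^m\cos\varphi\big),$$
where $R^2=\cosh^2s+y^2\sinh^2s>1$ and $\varphi=m\arctan(y\tanh s)-2\arctan y$. The phase starts at $0$ and tends to $(N-2)\pi$. Thus $Z$ has sign $(-1)^j$ when $\varphi$ first reaches $j\pi$, for $0\le j<N-2$, and has sign $(-1)^{N-2}$ for large $y$. This gives $N-2$ negative roots of $P$.

For real $\theta$, put $A=\cosh s-\theta\sinh s$ and $B=\cosh s+\theta\sinh s$. Then
$$Z=\tfrac14\big[(1+\theta)A^{N-1}+(1-\theta)B^{N-1}\big]^2+\tfrac12(1-\theta^2)\big(1-(AB)^{N-1}\big).$$
The bracket is positive at $\theta=1$ and negative at $\theta=\coth s$, so it vanishes in between. At that point $AB=1-(\theta^2-1)\sinh^2s\in(0,1)$, and so $Z<0$. Therefore $P$ has two roots in $(1,\infty)$.

We have found all $N$ roots $u_j$, and $(-\ln P)''(u)=\sum_j(u-u_j)^{-2}>0$. ∎

**Proposition 9.** *Let $s_*$ attain the minimum in (1). There is $\beta>0$ such that*
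$$-\ln F_1(s_*;p,q)\ge E_N(\gamma)+\beta(\theta^2-\gamma),\tag{5}$$
*with equality only at the two flat features. For each $L\ge2$, some $F_L(s;\cdot)$ with $s>0$ certifies an exponent strictly larger than $E_N(\gamma)$.*

*Proof.* At a flat feature, $\Delta_1$ has positive mean and can be negative. So $0<s_*<\infty$ and $E_N(\gamma)>0$.

The function $\psi(u)=-\ln Z(s_*,\sqrt u)$ is strictly convex, and $\psi(0)<0<\psi(\gamma)$. Hence $\beta=\psi'(\gamma)>0$. The tangent at $\gamma$, together with Lemma 6, gives (5) and its equality cases.

For $L\ge2$, Lemma 7 gives the same inequality for $F_L$, now strict at every $(p,q)$. Compactness of $[0,1]^2$ makes the margin uniform. ∎

## 4 Proof of Theorems 1 and 2

The idea is to symmetrize a graph in which one swap ties with $\mathcal T$, until the two swapped individuals have identical distances to everyone else.

*Proof of Theorem 2.* Let the base instance have $K_0$ features, and put
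$$\zeta=\min_{s\ge0}\prod_{k\le K_0}F_1(s;p_k,q_k).$$
As in Proposition 9, the minimum is attained at some $s\in(0,\infty)$, and $\zeta<1$. Lemma 7, Markov's inequality and a union bound over cuts give the upper bound.

For the lower bound, consider the swap of $X_1$ and $Y_1$, for which
$$\mathsf{diff}(G)=\sum_{j\ge2}\big[G(X_1,Y_j)+G(Y_1,X_j)-G(X_1,X_j)-G(Y_1,Y_j)\big].$$
On one copy of the base instance, tilt the law by $e^{-s\,\mathsf{diff}}/\zeta$. Under the tilted law, $\mathsf{diff}/2$ is integer valued, has mean zero, and takes each of the values $0,\pm1$. The local limit theorem shows that on $t$ copies, under the original law,
$$\Pr[\mathsf{diff}=0]=\zeta^t\cdot\Theta(t^{-1/2}).\tag{6}$$
There are at most $(tK_0+1)^{n^2}$ possible graphs. So some graph $G_0$ with $\mathsf{diff}(G_0)=0$ has probability at least $\zeta^{t+o(t)}$.

Let $\Gamma$ be the group generated by the permutations of $X_2,\dots,X_N$, those of $Y_2,\dots,Y_N$, and the simultaneous exchange of $X_j$ and $Y_j$ for all $j$. It preserves $\mathsf{diff}$. Since the instance is symmetric, it also preserves the law of the graph.

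Split the $r$ copies into $|\Gamma|$ blocks of $t=\lfloor r/|\Gamma|\rfloor$ copies and a bounded remainder. Require the block indexed by $g\in\Gamma$ to produce the graph $gG_0$, and the remainder to produce only zero bits. Distances add over features, so
$$G_1=\sum_{g\in\Gamma}gG_0$$
has probability at least $\zeta^{r+o(r)}$.

By invariance, there are numbers $b,b'$ such that, for all $j\ge2$,
$$G_1(X_1,X_j)=G_1(Y_1,Y_j)=b,\qquad G_1(X_1,Y_j)=G_1(Y_1,X_j)=b'.$$
Since $\mathsf{diff}(G_1)=0$, we have $b=b'$. Thus transposing $X_1$ and $Y_1$ fixes $G_1$, and $G_1$ is equally likely under two assignments with different partitions. Every graph classifier therefore errs with probability at least $\binom nN^{-1}\zeta^{r+o(r)}$. ∎

*Proof of Theorem 1.* Proposition 9 and a union bound give the first claim. The flat instance repeats a single symmetric feature, with $\zeta=e^{-E_N(\gamma)}$, so the preceding proof gives the second. ∎

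## 5 Bounds on the Exponent

We say that $\gamma$ is *in the window* if $N\to\infty$ and $\gamma n^{2/3}\to a\in(0,\infty)$. Then $1/m=\Theta(\gamma^{3/2})$ and $1/(m^2\gamma)=(a^{-3}+o(1))\gamma^2$.

**Lemma 10.**

*(a) Some $F_L(s;\cdot)$ with $s>0$ certifies $2L(N-L)\gamma^2/(1+n\gamma)$. In particular, $E_N\ge m\gamma^2/(1+n\gamma)$.*

*(b) For $N\ge3$, $E_N\ge\ln\frac1{1-\gamma}-\frac1{2N-4}$.*

*(c) $E_N\le\ln\frac1{1-\gamma}-\ln\big(1+\frac{\gamma(1-\gamma)}{1+m\gamma}\big)$.*

*(d) In the window, $E_N=\gamma-\frac1m+\big(\frac12+a^{-3}+o(1)\big)\gamma^2$.*

*Proof.* (a) By Lemma 6, assume the feature is centered. Then $2\Delta_L=VV'$, where $V,V'$ are independent sums of $\ell=2L$ and $\ell'=n-\ell$ signs. By Hoeffding's lemma, the moment generating function of $V$ is at most that of $\mathcal N(\ell\theta,\ell)$, and likewise for $V'$.

Replace $V$ and then $V'$ by these Gaussians. Integrating and using $-\ln(1-z)\le z/(1-z)$, we obtain, for $0<\lambda<1/n$,
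$$-\ln \mathbf Ee^{-\lambda VV'}\ge\frac{\ell\ell'}{1-\lambda^2\ell\ell'}\Big[\theta^2\Big(\lambda-\frac{n\lambda^2}2\Big)-\frac{\lambda^2}2\Big].$$
Take $\lambda=\gamma/(1+n\gamma)$. The bracket increases linearly in $\theta^2$, and equals $\gamma^2/(2+2n\gamma)$ at $\theta^2=\gamma$.

(b) Write $\theta=\sqrt\gamma=\tanh h$ and $h'=h/(N-1)$, and choose $s$ with $\theta\tanh s=\tanh h'$. In the notation of Lemma 8, $(1+\theta)A^{N-1}=(1-\theta)B^{N-1}$. Hence $Z=\frac12(1-\gamma)(1+(AB)^{N-1})$. Moreover,
$$\frac1{AB}=1-\frac{\sinh^2h'}{\sinh^2h}\ge1-\frac1{(N-1)^2}.$$
Bernoulli's inequality gives $(AB)^{N-1}\le1+1/(N-2)$, which proves (b).

(c) We have $\Phi_{\sqrt\gamma}(w)=(1-\gamma)\cosh^2(w-h)\ge(1-\gamma)(1+(w-h)^2)$. Apply (4) together with
$$\min_s\mathbf E(sS/2-h)^2=h^2\,\frac{\operatorname{Var}S}{\mathbf ES^2}\ge\frac{\gamma(1-\gamma)}{1+m\gamma}.$$

(d) Part (c) gives the upper bound. For the lower bound, choose $s$ so that $w=sS/2=(1-\frac1{m\gamma})S/m$. Then
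$$\mathbf E(w-h)^2=\frac1m-\frac1{m^2\gamma}+o(\gamma^2),\qquad \mathbf E(w-h)^4=O(m^{-2}).$$
Substitute these into $Z=(1-\gamma)\mathbf E\cosh^2(w-h)$. ∎

## 6 Classifiers That Read the Bits

### 6.1 Reweighting a Single Swap

Let $N\ge3$, and let $w$ be an odd function. We compare balanced cuts in pairs.

* If two cuts differ by at least two swaps, the heavier one wins.
* If they differ by one swap, label the individuals as though the first cut were $\mathcal T$ and the swapped pair were $X_1,Y_1$. Put $\bar d=(d_2+\dots+d_N)/(N-1)$. The first cut wins if the sum of $d_1w(\bar d)$ over the features is positive.

The latter sum does not depend on which side is named first, and it changes sign when the cuts are exchanged. So at most one cut beats all others, and the classifier returns it if it exists.

Put $F_w(p,q)=\mathbf Ee^{-2d_1w(\bar d)}$. By a union bound, $E_N^*\ge\eta$ whenever $\eta$ is certified by $F_w$ and, for each $L\ge2$, by some $F_L(s;\cdot)$.

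*Proof of Theorem 3(a).* Let $N\ge3$ and $\sqrt\gamma=\tanh h$. At a flat feature, $F_w$ is a strictly convex function of the values of $w$ on the positive part of the range of $\bar d=S/m$. Its minimizer $w_1$ satisfies
$$4w_1(y/m)=\ln\frac{\Pr[d_1S=y]}{\Pr[d_1S=-y]}=\ln\frac{\cosh(h(y+2))}{\cosh(h(y-2))},\qquad y=2,4,\dots,m.$$
The last expression vanishes at $0$ and is strictly concave for $y>0$. Since $m\ge4$, $w_1$ differs from the linear function $w_0(x)=(N-1)s_*x$, for which $F_{w_0}=F_1(s_*;\cdot)$.

Put $w_t=(1-t)w_0+tw_1$ and
$$J(t,p,q)=-\ln F_{w_t}(p,q)-\beta(\theta^2-\gamma).$$
By (5), $J(0,\cdot)$ attains its minimum $E_N$ only at the flat features. At both of them, $\partial_tJ(0,\cdot)>0$. This derivative stays positive in a neighborhood of those two points, and outside that neighborhood $J(0,\cdot)$ exceeds $E_N$ by a fixed margin. Hence $\min_{p,q}J(t,p,q)>E_N$ for small $t>0$. With Proposition 9, this gives $E^*_N>E_N$.

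For $N=2$, choose each feature independently and uniformly from the two flat features. The likelihood of its four bits is proportional to $\cosh(2h(d_1+d_2))$ under $\mathcal T$, and to $\cosh(2h(d_1-d_2))$ after the swap. The logarithm of their ratio is $d_1d_2\ln\cosh4h$. The two partitions are therefore equally likely whenever $\mathsf{diff}=0$. By (6), this event has probability $e^{-KE_2-o(K)}$, so $E_2^*\le E_2$. Theorem 1 gives the reverse inequality. ∎

### 6.2 A Bound for Every Classifier

**Lemma 11.** *Let $\theta$ be random, supported in a compact subinterval of $(-1,1)$ of length less than $1$, with $\mathbf E\theta^2\ge\gamma$. Given $\theta$, let $S$ be a sum of $m$ independent signs of mean $\theta$, and put $\rho=\theta-\mathbf E[\theta|S]$. Then*
$$E^*_N(\gamma)\le\mathbf E\ln\frac1{1-\theta^2}-\mathbf E\rho^2+C\min\{m^{-2},\mathbf E\theta^4\}.$$

*Proof.* By dilating $\theta$ slightly and passing to the limit, we may assume $\mathbf E\theta^2>\gamma$. Under a law $\mathbb P$, draw centered features independently with this distribution of $\theta$, and then draw the sample. Define $\mathbb Q$ in the same way, except that the two signs of $X_1,Y_1$ have mean $\rho$ in place of $\theta$.

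Since $\mathbf E[\rho|S]=0$, the outcomes $d_1=1$ and $d_1=-1$ are equally likely under $\mathbb Q$, given the other bits. So the $\mathbb Q$-law of the data is invariant under transposing $X_1$ and $Y_1$. A classifier returns one of the two corresponding partitions with $\mathbb Q$-probability at most $1/2$. By symmetry, assume this partition is $\mathcal T$.

By the law of large numbers, with $\mathbb Q$-probability $1-o(1)$ the instance has divergence at least $\gamma$ and $\ln(d\mathbb Q/d\mathbb P)\le K\eta+o(K)$, where
$$\eta=\mathbf E\Big[(1+\rho)\ln\frac{1+\rho}{1+\theta}+(1-\rho)\ln\frac{1-\rho}{1-\theta}\Big].$$
Changing measure gives $R_K\ge e^{-K\eta-o(K)}$.

It remains to bound $\eta$. We have $(1+\rho)\ln(1+\rho)+(1-\rho)\ln(1-\rho)\le\rho^2+\rho^4$, so
$$\eta\le\mathbf E\Big[\ln\frac1{1-\theta^2}-2\rho\operatorname{artanh}\theta+\rho^2+\rho^4\Big].$$
The function $\operatorname{artanh}\theta-\theta$ is increasing, so its conditional covariance with $\theta$ is nonnegative. Hence $\mathbf E[\rho\operatorname{artanh}\theta]\ge\mathbf E\rho^2$. Finally, $\mathbf E\rho^4\le16\,\mathbf E(\theta-f(S))^4$ for every $f$. Take $f=0$ and $f=S/m$. ∎

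When $|\theta|\le1/2$ and $\mathbf E\theta^2=\gamma$, the van Trees inequality gives
$$\mathbf E\rho^2\ge\frac1{m(1+2\gamma)+I(\theta)}\ge\frac1m-\frac{2\gamma}m-\frac{I(\theta)}{m^2}.\tag{7}$$
Three choices of $\theta$ then yield the following lemma, proved in Appendix A.

**Lemma 12.** *Let $N\ge3$. If $\gamma\le N^{-2/3}/64$, then $E_N^*/E_N\le1+C(\gamma+1/N)$. Otherwise, $E_N^*/E_N\le1+C/(N\sqrt\gamma)$.*

### 6.3 The Critical Window

**Lemma 13.** *In the window, $E_N^*=\gamma-\frac1m+(\mu(a)+o(1))\gamma^2$, where*
$$\mu(a)=\min\big\{\tfrac12\mathbf EU^4+a^{-3}I(U):\mathbf EU^2=1\big\}.$$

*Proof.* For $g\in C_c^\infty$ and $b\in\mathbb R$, put
$$H_{g,b}(x)=\tfrac12x^4-a^{-3}\big(2g'(x)+g(x)^2\big)-b(x^2-1).$$
On laws of $U$ with finite fourth moment, $\mathbf EH_{g,b}(U)$ is affine and weakly lower semicontinuous. It is concave in $(g,b)$, and has compact sublevel sets at $(g,b)=(0,0)$. The minimax theorem and the variational formula for $I$ show that the minimum defining $\mu(a)$ is attained, and that
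$$\mu(a)=\sup_{g,b}\inf_xH_{g,b}(x).\tag{8}$$
By concavity, replacing $g$ with its odd part does not decrease the infimum.

*Upper bound.* Let $U$ have density $\phi^2$ with $\phi\in C_c^\infty$, and let $\mathbf EU^2=1$. Lemma 11 and (7), applied to $\theta=\sqrt\gamma\,U$, give
$$E^*_N\le\gamma-\frac1m+\big(\tfrac12\mathbf EU^4+a^{-3}I(U)+o(1)\big)\gamma^2.$$
Since $I(U)=4\int\phi'^2$, such laws approach the minimum: cut off and mollify the square root of the minimizing density, then normalize and rescale.

*Lower bound.* Fix an odd $g\in C_c^\infty$ and $b\in\mathbb R$. Use the classifier of Section 6.1 with
$$w(y)=y+\frac{g(y/\sqrt\gamma)}{m\sqrt\gamma}.$$
For an arbitrary feature, put $x=\theta/\sqrt\gamma$ and $z=w(\bar d)-\theta$. All estimates below are uniform in $(p,q)$.

The variable $\bar d$ has mean $\theta$, variance $v\le1/m$, and fourth central moment $O(m^{-2})$. The function $w(y)-y$ is $O(\gamma)$ and has bounded second derivative. Therefore $\mathbf Ez=O(\gamma)$ and $\mathbf Ez^4=O(m^{-2})$. Taylor expansion also gives
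$$\mathbf Ez^2=v\Big(1+\frac{2g'(x)}{m\gamma}\Big)+\frac{g(x)^2+o(1)}{m^2\gamma}+O(m^{-3/2}).$$
As $m^{-3/2}=o(\gamma^2)$, it follows that
$$\mathbf Ez^2\le\frac1m+\big(a^{-3}(2g'(x)+g(x)^2)+o(1)\big)\gamma^2.\tag{9}$$

Replacing $d_1$ by its centered version, as in Lemma 6, gives $F_w\le\mathbf E\Phi_\theta(\theta+z)$. For $|\theta|\le1$ and bounded $u$, direct expansion shows that
$$e^{-2}\le\Phi_\theta(\theta)=1+O(\theta^2),\qquad \Phi_\theta'(\theta)=O(|\theta|^3),\qquad \Phi_\theta''(u)=2+O(\theta^2+u^2).$$
Consequently,
$$F_w\le\Phi_\theta(\theta)\big[1+\mathbf Ez^2+O(|\theta|^3\gamma+\theta^2/m+m^{-2})\big],$$
and the error term is $o(\gamma^2)(1+x^4)$.

Next, $\cosh\theta-\theta\sinh\theta\le1-\theta^2/2-\theta^4/8$, so $-\ln\Phi_\theta(\theta)\ge\theta^2+\theta^4/2$. Combining this with (9),
$$-\ln F_w\ge\gamma-\frac1m+(1+b\gamma)(\theta^2-\gamma)+\gamma^2\big[H_{g,b}(x)-o(1)(1+x^4)\big].$$
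Since $H_{g,b}$ grows like $x^4/2$, the last bracket is at least $\inf H_{g,b}-o(1)$. Also $1+b\gamma>0$ eventually. So $F_w$ certifies $\gamma-\frac1m+(\inf H_{g,b}-o(1))\gamma^2$.

For $L\ge2$, Lemma 10(a) certifies at least $(2-o(1))\gamma$. Taking the supremum in (8) completes the proof. ∎

## 7 Putting Things Together

*Proof of Theorem 3(b).* In the window, $E_N\sim\gamma$. Lemmas 10(d) and 13 give
$$n^{2/3}\Big(\frac{E_N^*}{E_N}-1\Big)\longrightarrow a\Big(\mu(a)-\frac12-a^{-3}\Big)=\kappa(a).$$
The minimizer $U$ has a density, so $\operatorname{Var}(U^2)>0$. Also $I(U)\ge1$ by the Cramér–Rao inequality. Hence $\kappa(a)>0$.

By Theorem 1 and Lemma 12, the left side is nonnegative and bounded uniformly in $N$ and $\gamma$, so $\kappa<\infty$. By the same lemma, it tends to zero when $\gamma n^{2/3}$ tends to $0$ or $\infty$. Finally, choose $\gamma_N$ nearly attaining the supremum, and pass to subsequences on which $\gamma_Nn^{2/3}$ converges in $[0,\infty]$. This identifies the limit of the supremum as $\kappa$. ∎

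*Proof of Corollary 4.* The asymptotic formula follows from Lemma 10(a),(c) when $\gamma\le N^{-1/2}$, and from Lemma 10(b),(c) otherwise.

We need one more estimate. If $2\le M\le N/L$, the bipartite graph of Lemma 7 contains $L$ disjoint stars with $M-1$ leaves each. Average this forest over all relabelings of the two sides, and apply Jensen's inequality as before. The stars are independent, so (5), with $M$ in place of $N$, shows that some $F_L(s;\cdot)$ certifies $LE_M(\gamma)$.

For $M=2$, direct minimization gives
$$E_2(\gamma)=-\ln\Big(1-\tfrac18\big(\sqrt{1+6\gamma+\gamma^2}-1+\gamma\big)^2\Big).$$
Thus $E_2(\gamma)/\ln\frac1{1-\gamma}$ is bounded away from zero on $[\varepsilon,1)$, for each $\varepsilon>0$.

Fix a small $\varepsilon$, and choose $M\ge1/\varepsilon$ with $1/(2M-4)\le\varepsilon^2$. Use Lemma 10(a) if $\gamma\le\varepsilon$. Otherwise use the star bound, together with Lemma 10(b),(c) and the formula for $E_2$. For large $N$, a cut with $L$ swaps then has certified exponent at least $(1-3\varepsilon)LE_N$ if $L\le N/M$. For all $L$, it has certified exponent at least $c_\varepsilon LE_N$, with $c_\varepsilon>0$. The error probability is therefore at most
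$$\sum_{L\ge1}N^{2L-(1-3\varepsilon)(2+\delta)L}+4^NN^{-2c_\varepsilon N/M}.$$
Since $\varepsilon$ is arbitrary, the corollary follows. ∎

## Appendix A. Proof of Lemma 12

**Case 1: $\gamma\le N^{-2/3}/64$.** Give $\theta$ the density proportional to $(1-9\theta^2)^{\alpha-1}$ on $[-1/3,1/3]$, where $9(2\alpha+1)=1/\gamma$. Then $\alpha\ge3$, and Beta integrals give
$$\mathbf E\theta^2=\gamma,\qquad\mathbf E\theta^4\le3\gamma^2,\qquad I(\theta)=\frac1\gamma+\frac{27}{\alpha-2}.$$
The first inequality in (7) yields $\mathbf E\rho^2\ge\gamma/(1+n\gamma)-27\gamma^2$. By Lemmas 11 and 10(a),
$$E^*_N\le\frac{n\gamma^2}{1+n\gamma}+C\gamma^2\le E_N+(C+2)\gamma^2.$$
The claim follows because $\gamma^2/E_N\le(1+n\gamma)/m$.

In the remaining cases, Lemma 10(a) gives $E_N\ge\gamma/C$. It therefore suffices to show that $E_N^*-E_N\le C\sqrt\gamma/N$.

**Case 2: $N^{-2/3}/64<\gamma\le1/64$.** Put $\tau^2=1/(512N\sqrt\gamma)$, so that $\tau^2\le\gamma$. Let $\theta=\theta_0+\tau V$, where $V$ has density $\cos^2(\pi v/2)$ on $[-1,1]$, and $\theta_0\geq0$ is chosen so that $\mathbf E\theta^2=\gamma$. Then $|\theta|\le1/4$, $\operatorname{Var}(\theta^2)\le C\gamma\tau^2$ and $I(\theta)=\pi^2/\tau^2$. Lemma 11 and (7) give
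$$E_N^*\le\ln\frac1{1-\gamma}-\frac1m+C\Big(\gamma\tau^2+\frac\gamma m+\frac1{m^2\tau^2}+\frac1{m^2}\Big).$$
Each term in the parentheses is $O(\sqrt\gamma/N)$. Now apply Lemma 10(b), noting that $\frac1{2N-4}-\frac1m=O(N^{-2})$.

**Case 3: $\gamma>1/64$.** Take $\theta\equiv\sqrt\gamma$. Lemmas 11 and 10(b) give $E_N^*-E_N\le C/N$. ∎
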